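# Diagonal Dominance and Bilinear Branch-and-Bound for the Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which matrices Al-Khayyal's bilinear branch-and-bound method for the linear complementarity problem can be run with a small tree. For H-matrices with positive diagonal, we give a choice of branching point that never leaves more than one active node. With a final rounding step, it decides a problem of order $n$ with integer data bounded by $U$ in $O(n^2\log nU)$ partitions, without assuming nondegeneracy.

The constant in the dominance condition is sharp, even near the identity. For every $\eta>0$ there are nonsymmetric positive definite matrices with unit diagonal, $\|M-I\|_\infty\le 1+\eta$ and $\|M-I\|_2\le\eta$, for which every tree proving that a certain hyperrectangle contains no solution has exponentially many leaves. We also show that the bilinear method, branching at feasible points, and enumeration without bound updates can each be exponentially more efficient than the other.

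**Key Words:** Linear Complementarity Problem, Spatial Branch-and-Bound, H-Matrices, Bound Tightening.

**Abbreviated Title:** Dominance and Bilinear Branching

---

In [2], Al-Khayyal adapts the algorithm of Al-Khayyal and Falk [4] to the linear complementarity problem (LCP). Given a matrix $M$ of order $n$, a vector $q$ and positive vectors $u,v$, let

$$S=\{(x,y): y=Mx+q\},\qquad \Omega=\{(x,y):0\le x\le u,\ 0\le y\le v\}.$$

The task is to

$$\text{find } (x,y)\in S\cap\Omega \text{ with } x^Ty=0,\text{ or show that none exists.}\tag{1}$$

For large enough bounds this is the ordinary LCP. We allow arbitrary positive bounds.

The method is easily described by intervals. A complementary pair has the form $(z^+,z^-)$, where $z^\pm=\max\{\pm z,0\}$. For a compact interval $J$, put

$$\Delta(J)=\operatorname{conv}\{(z^+,z^-):z\in J\}.$$

If $J=[-b,a]$ with $a,b>0$, this is the triangle $x,y\ge0$, $x/a+y/b\le1$. Otherwise it is a segment of one axis. A *node* is a list of intervals $J_1,\dots,J_n$, with $J_i=[-v_i,u_i]$ at the root. Its *relaxation* is

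$$R=\{(x,y)\in S:(x_i,y_i)\in\Delta(J_i)\text{ for all } i\}.\tag{2}$$

This is the set of feasible points at which the convex envelope of $x^Ty$ used in [2] vanishes. The node is *fathomed* if $R$ is empty. Otherwise one takes a feasible point $(\bar x,\bar y)$ and an index $t$ with $\bar x_t\bar y_t>0$, and divides $J_t=[-b,a]$ into

$$[-b,-\bar y_t],\qquad[-\bar y_t,\bar x_t],\qquad[\bar x_t,a].\tag{3}$$

We call the middle piece the *corner child* and the other two the *side children*. Enumeration, as in [3], instead divides $J_t$ at zero.

The analysis in [2] gives finite convergence under nondegeneracy, but no bound on the tree. It also leaves a choice open, because every point of $R$ is optimal for the subproblem at a node. For which matrices can this choice keep the tree small? And does the corner child, which enumeration lacks, gain anything?

We find a threshold at diagonal dominance. Suppose that $M$ has unit diagonal and off-diagonal absolute row sums at most $\rho$. If $\rho<1$, the active nodes can be made to form a single path, whose length is bounded logarithmically in $1/(1-\rho)$ (Section 1). For every $\rho>1$ there are positive definite instances of (1) on which all choices give exponential trees, even if bound tightening is free (Section 2). Enumeration with fixed bounds can be exponential however strong the dominance is (Section 3). These results concern the size of search trees. Both matrix classes are known to be solvable in polynomial time by other methods [12, 13].

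## 1. Branching with One Active Node

The comparison matrix $\langle M\rangle$ has diagonal entries $|M_{ii}|$ and off-diagonal entries $-|M_{ij}|$. In this section $M$ is an *H-matrix with positive diagonal*. That is, $M_{ii}>0$ for all $i$, and some vector $d>0$ satisfies

$$M_{ii}d_i-\sum_{j\ne i}|M_{ij}|d_j\ge1,\qquad i=1,\dots,n.\tag{4}$$

At an unfathomed node, define

$$\omega_i=\max_R x_i-\min_R x_i,\qquad \theta=\max_i\ \omega_i/d_i.$$

**Width rule.** If $\theta>0$, choose $t$ with $\omega_t=\theta d_t$. Partition $J_t$ at any point $(\bar x,\bar y)$ that maximizes $x_t$ over $R$.

The rule needs $2n$ linear programs over $R$, and it selects an optimal solution of the subproblem in [2]. Its analysis starts from one inequality.

**Lemma 1.** If $(x',y')$ maximizes and $(x'',y'')$ minimizes $x_t$ over $R$, then $y'_t-y''_t\ge\theta$.

*Proof.* We have $x'_t-x''_t=\theta d_t$ and $|x'_j-x''_j|\le\theta d_j$ for all $j$. Since $y'-y''=M(x'-x'')$, the claim follows from (4). ∎

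**Theorem 2.** Let $M$ be an H-matrix with positive diagonal, and apply the width rule from the root.

(a) Every partition has $\bar x_t\ge\theta d_t$ and $\bar y_t\ge\theta$, and both side children are fathomed.

(b) For each $\varepsilon>0$, either all nodes are fathomed or $\theta<\varepsilon$ after at most

$$\sum_{i=1}^n\max\left\{0,\ \log_4\frac{u_iv_i}{d_i\varepsilon^2}\right\}\tag{5}$$

partitions.

*Proof.* (a) Nonnegativity gives $\bar x_t\ge\omega_t=\theta d_t$. By Lemma 1, every maximizer of $x_t$ over $R$ has $y_t\ge\theta$.

The relaxation of each child lies in $R$. A point of the right side child has $x_t\ge\bar x_t$ and $y_t=0$. It would be a maximizer with $y_t<\theta$, which is impossible. A point of the left side child has $x_t=0$ and $y_t\ge\bar y_t$. It would be a minimizer, and Lemma 1 would give $\bar y_t\ge y_t+\theta$. This is also impossible.

(b) Let $J_t=[-b,a]$ before a partition. Since $\bar x_t/a+\bar y_t/b\le1$, part (a) gives

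$$d_t\theta^2\le\bar x_t\bar y_t\le ab/4.$$

Each partition of index $t$ thus divides the product of its two bounds by at least four. While $\theta\ge\varepsilon$, the new product is at least $d_t\varepsilon^2$. Counting the partitions of each index gives (5). ∎

For example, suppose that $M$ has unit diagonal, $\|M-I\|_\infty\le\rho<1$, and all bounds are at most $U$. Take $d_i=1/(1-\rho)$. For $0<\varepsilon\le U$, at most

$$n\log_4\frac{U^2}{(1-\rho)\varepsilon^2}$$

partitions either fathom all nodes or make every $\omega_i$ smaller than $\varepsilon$.

The usual rounding argument (compare [12]) now gives an exact answer.

**Theorem 3.** Let $M$ be an H-matrix with positive diagonal, and let $M,q,u,v$ have integer entries of absolute value at most $U$, where $U\ge2$. The width rule, followed by at most one further partition or one rounding linear program, decides (1) in $O(n^2\log nU)$ partitions. At most one node is active at any time.

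*Proof.* Put $D=n!\,U^n$. The matrix $\langle M\rangle$ is a nonsingular M-matrix, so it has positive determinant and nonnegative inverse [7]. Take

$$d=(\det\langle M\rangle)\langle M\rangle^{-1}\mathbf 1,$$

where $\mathbf 1$ is the vector of ones. Then (4) holds, and Cramer's rule shows that each $d_i$ is an integer between $1$ and $D$.

Set $\sigma=1/(2nD)$ and $\varepsilon=\sigma/(nUD)$. Apply the width rule until $R$ is empty or $\theta<\varepsilon$. By (5), this takes at most $n\log_2(U/\varepsilon)=O(n^2\log nU)$ partitions. If $R$ is empty, there is no solution in $\Omega$. Otherwise each $x_i$ and each $y_i$ varies by less than $\sigma$ over $R$. Choose $(\bar x,\bar y)\in R$.

Suppose that $\min\{\bar x_t,\bar y_t\}\ge2\sigma$ for some $t$. Every point of $R$ then has $x_t>\bar x_t/2$ and $y_t>\bar y_t/2$. All three children in (3) are therefore fathomed.

In the remaining case, select from each pair $x_i,y_i$ a variable whose value at $(\bar x,\bar y)$ is below $2\sigma$. Minimize the sum of the selected variables over $S\cap\Omega$. An optimal vertex has value less than $2n\sigma=1/D$. Its $x$-part solves a nonsingular integer system whose rows are rows of $I$ or $M$. Hence all its coordinates have a common denominator at most $D$. The optimal value must be zero, and the vertex solves (1). ∎

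To control the lengths of the numbers, one may round $\bar x_t$ and $\bar y_t$ in the width rule upward to multiples of $\varepsilon/4$. The side children remain fathomed. Each of the two numbers grows by a factor of at most $5/4$, so the product of the bounds is still more than halved. This version runs in polynomial time.

## 2. Exponential Trees Beyond Dominance

Our lower bound covers more operations than (3). Call $z$ *supported* for index $i$ at a node if its relaxation has a point with $(x_i,y_i)=(z^+,z^-)$.

A *search tree* is a finite tree starting at the root and built as follows. Each internal node selects an index $i$. Its children replace $J_i$ by closed subintervals that together contain all supported values. This includes (3) at any point, feasible or not, and it includes enumeration. It also includes tightening bounds by optimization over $R$, which creates one child and so adds no leaves. A *refutation* is a search tree whose leaves are all fathomed.

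We shall place Hadamard transforms at the vertices of a sparse graph. The counting argument follows the adversary method of Pudlák and Impagliazzo [14], with a closure operation of the kind used for expanders in [5].

Fix a rational $\eta\in(0,1)$ and put $\rho=1+\eta$. Choose an integer $r$ and a power of two $k$ such that

$$g:=\rho^r\ge64,\qquad k\ge\max\{80\rho,(\rho/\eta)^2\}.$$

Then $K:=k^r\ge80g$. Let $H_k$ be the Sylvester–Hadamard matrix. It is symmetric, has entries $\pm1$ and a first row of ones, and satisfies $H_k^2=kI$. Define

$$B_j=\frac{\rho}{k}\,I_{k^{j-1}}\otimes H_k\otimes I_{k^{r-j}},\qquad j=1,\dots,r.$$

With $H=H_k^{\otimes r}$, we have

$$\|B_j\|_\infty=\rho,\qquad \|B_j\|_2=\frac{\rho}{\sqrt k}\le\eta,\qquad B:=B_r\cdots B_1=\frac gK H.\tag{6}$$

Moreover $H^2=KI$ and $B\mathbf 1=ge_1$, where $e_1$ is the first unit vector.

Put $\delta=1/(125K^2)$. A set of vertices *spans* an arc if it contains both ends. The next lemma is a standard property of random graphs.

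**Lemma 4.** For every $N$ there is a loopless directed multigraph on $2N$ vertices, with all indegrees and outdegrees equal to $K$, in which every set of $s$ vertices with $1\le s\le\delta N$ spans fewer than $2s$ arcs.

*Proof.* Take $2K$ independent uniform perfect matchings between two classes of $N$ vertices. Direct $K$ of them each way. A set of $s$ vertices gives at most $2Ks$ pairs consisting of a matching and a vertex of the set in the first class. Any specified $2s$ of these pairs all lead back into the set with probability at most $(s/N)^{2s}$. The probability that some set of size $s$ fails is thus at most

$$\binom{2N}{s}\binom{2Ks}{2s}\left(\frac sN\right)^{2s}\le\left(\frac{41K^2s}{N}\right)^s<3^{-s}.$$

These bounds sum to less than one. ∎

Fix such a graph. The LCP has one index for each arc, and $(r-1)K$ further indices, called *relays*, for each vertex. Its order is $n=2NKr$.

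At each vertex, form layers $0,\dots,r$ of $K$ indices each. Layer $0$ lists the entering arcs, layer $r$ lists the leaving arcs, and the relays fill the other layers. Write $z=x-y$, and use superscripts for layers. At every vertex impose

$$z^j=h_j\mathbf 1+B_j(x^{j-1}-h_{j-1}\mathbf 1),\qquad j=1,\dots,r,\tag{7}$$

where $h_0=2$, $h_r=0$, and $h_j=5g$ otherwise. Let $u_i=v_i=7$ on arcs and $u_i=v_i=10g$ on relays.

Each index occurs on the left of exactly one block of (7) and on the right of exactly one other block. So (7) reads $y=Mx+q$, where $M$ has unit diagonal and $I-M$ is a direct sum of matrices $B_j$, up to separate permutations of rows and columns. By (6),

$$\|M-I\|_\infty=1+\eta,\qquad\|M-I\|_2\le\eta.\tag{8}$$

Thus $M$ is positive definite, and the LCP has at most one solution. Substitution in (7) shows that the following is a solution. Set $x=0$ on all arcs, and at every vertex set

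$$x^j=5g\mathbf 1-2B_j\cdots B_1\mathbf 1,\quad y^j=0\quad(0<j<r),\qquad y^r=2ge_1.$$

Since $2g>7$, there is no solution in $\Omega$.

A *local assignment* at a vertex gives its $2K$ arcs values in $[-7,7]$ that satisfy

$$z^r=B\xi,\qquad\text{where }\ \xi=(z^0)^+-2\cdot\mathbf 1.$$

It gives the relays the values $z^j=5g\mathbf 1+B_j\cdots B_1\xi$. These lie in $[0,10g]$, because $\|\xi\|_\infty\le5$. The pairs $(z^+,z^-)$ therefore satisfy (7) at that vertex.

**Lemma 5.** Any values in $[-7,7]$ prescribed on at most eight arcs at a vertex can be completed to a local assignment. The other entering arcs can be given values in $[1,3]$, and the other leaving arcs values in $[-1,1]$.

*Proof.* Let $P$ be the diagonal zero-one matrix marking the prescribed entering arcs. Let $\hat\xi$ equal $z^+-2$ on those arcs and zero elsewhere. Let $O$ be the set of prescribed leaving arcs. For a vector $\mu$ that vanishes outside $O$, put

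$$\xi=\hat\xi+g^{-1}(I-P)H\mu.$$

Then

$$B\xi=B\hat\xi+\mu-E\mu,\qquad E=HPH/K.$$

The entries of $E$ have absolute value at most $8/K$. Hence

$$\|B\hat\xi\|_\infty\le\frac{40g}{K}\le\frac12,\qquad \|E\mu\|_\infty\le\frac{64}{K}\|\mu\|_\infty\le\frac1{16}\|\mu\|_\infty.$$

The equations prescribing $B\xi$ on $O$ consequently have a unique solution $\mu$. It satisfies $\frac{15}{16}\|\mu\|_\infty\le7+\frac12$, so $\|\mu\|_\infty\le8$.

On the other entering arcs, $|\xi_i|\le64/g\le1$, and we assign the value $2+\xi_i$. On the other leaving arcs, $|(B\xi)_i|\le\frac12+\frac12=1$. ∎

A *state* consists of a set $W$ of vertices and values on all arcs incident with $W$, subject to two conditions:

- The values form a local assignment at each vertex of $W$.
- Each vertex outside $W$ is joined to $W$ by at most two arcs.

We say that the state has *rank* $p$ if $|W|\le3p$ and $W$ spans at least $3(|W|-p)$ arcs.

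An *extension* at a vertex is a local assignment there that agrees with the state. Extensions exist by Lemma 5. Let each vertex *own* its relays and its entering arcs. Write $V_i$ for the compact set of values taken by index $i$ in extensions at its owner. If the owner lies in $W$, then $V_i$ is a single point. Enlarging a state can only shrink $V_i$.

A node *admits* the state if $V_i\subseteq J_i$ for every $i$. The root admits the empty state, which has rank zero.

**Lemma 6.** A node that admits a state is not fathomed. If the owner of $i$ lies in $W$, the value in $V_i$ is supported at that node.

*Proof.* Choose an extension at every vertex, using Lemma 5 at the vertices outside $W$. On relays and on arcs assigned by the state, use the pair $(z^+,z^-)$ given by these extensions. It belongs to $\Delta(J_i)$.

Now let $i$ be an unassigned arc. Take $x_i\in[1,3]$ to be its value in the extension at its head, and $z_i\in[-1,1]$ to be its value in the extension at its tail. Put $y_i=x_i-z_i$. Then $x_i,y_i\ge0$ and $x_i+y_i\le7$. Lemma 5, with at most three prescribed arcs, shows that $\pm7\in V_i$. Hence $[-7,7]\subseteq J_i$ and $(x_i,y_i)\in\Delta(J_i)$.

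The equations (7) at a vertex involve its entering arcs only through $x$, and its leaving arcs only through $z$. All of them therefore hold. The resulting point of $R$ proves both claims. ∎

**Lemma 7.** Consider a state of rank $p$, where $3(p+1)\le\delta N$, and an extension at a vertex $w\notin W$. There is a state of rank $p+1$ that contains $W\cup\{w\}$ and agrees with both.

*Proof.* Start with $W'=W\cup\{w\}$. While some outside vertex is joined to $W'$ by at least three arcs, add it. Throughout this process, $W'$ spans at least $3(|W'|-p-1)$ arcs. Its initial size is at most $3p+1$. If its size reached $3(p+1)$, it would span at least $2|W'|$ arcs, contrary to Lemma 4. So the process stops with $|W'|<3(p+1)$.

It remains to assign values. Use the given extension at $w$, and let $X=W'\setminus(W\cup\{w\})$. By Lemma 4, every nonempty subset of $X$ has a vertex incident with at most three of the arcs that the subset spans. Remove such vertices successively and reverse the order. Each vertex of $X$ is then joined to its predecessors by at most three arcs.

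Each vertex of $X$ is also joined to $W$ by at most two arcs and, by Lemma 4, to $w$ by at most three. If we process $X$ in this order, at most eight arcs at the current vertex already have values. Lemma 5 assigns the rest. ∎

**Theorem 8.** For every rational $\eta\in(0,1)$ there is a constant $c>0$ such that, for infinitely many $n$, some instance of (1) of order $n$ has the following properties.

(a) The matrix $M$ is positive definite, has unit diagonal, and satisfies (8). All data belong to a finite set of rationals depending only on $\eta$.

(b) There is no solution in $\Omega$, and every refutation has at least $2^{cn}$ leaves.

*Proof.* Only the number of leaves remains to be bounded. Fix a refutation and put $p_0=\lfloor\delta N/3\rfloor$. We claim that a node admitting a state of rank $p\le p_0$ has at least $2^{p_0-p}$ leaves in its subtree. We use induction on the height of the subtree.

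The claim is trivial for $p=p_0$, so let $p<p_0$. By Lemma 6 the node is not a leaf. Let $i$ be its selected index, with owner $w$.

If $w\in W$, the single value in $V_i$ is supported. Some child contains it and so admits the same state. The claim follows by induction.

If $w\notin W$, take extensions at $w$ attaining $\min V_i$ and $\max V_i$. Lemma 7 enlarges them to two states of rank $p+1$, both admitted by the node. By Lemma 6 both values are supported, so each belongs to the interval of some child. If one child contains both, it admits the original state, and induction applies. Otherwise two different children admit states of rank $p+1$. Together they have at least $2\cdot2^{p_0-p-1}$ leaves.

The root therefore has at least $2^{p_0}$ leaves below it. Since $n=2NKr$, and $K,r,\delta$ depend only on $\eta$, the theorem follows for all large $N$. ∎

Suppose that the bounds are enlarged so that $\Omega$ contains the solution. A node admitting a state of rank at most $p_0$ still has an unassigned arc, whose interval contains $[-7,7]$. The same lower bound then holds for every search tree in which all intervals at unfathomed leaves have length less than $14$.

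## 3. Comparison with Enumeration

An *enumeration tree* uses only divisions of $[-v_i,u_i]$ into $[-v_i,0]$ and $[0,u_i]$. These fix $x_i=0$ and $y_i=0$, respectively. We let it use the relaxation (2), including the triangles, but it does not update bounds.

**Theorem 9.** For every rational $\eta\in(0,1)$ and every $m\ge1$, there is an instance of (1) of order $6m+1$ with $\|M-I\|_\infty<\eta$ and no solution in $\Omega$, for which every refutation by enumeration has at least $2^m$ leaves. These properties persist under all sufficiently small perturbations of $M$ and $q$.

*Proof.* Let all upper bounds be $1$, put $\tau=\eta/(12m)$, and define $S$ by

$$x_i-y_i=\tau\sum_{j=1}^{3m}\frac{x_j-x_{j+3m}}{i+j}\quad(1\le i\le6m),\qquad x_0-y_0=\tau\sum_{i=1}^{6m}x_i-1-\frac\tau2.$$

Then $\|M-I\|_\infty\le\eta/2$. Solutions of the LCP are the fixed points of the contraction $x\mapsto((I-M)x-q)^+$, so the only solution is $x=0$. It has $y_0>1$ and lies outside $\Omega$. By compactness of $\Omega$, the absence of a solution there persists under small perturbations.

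Choose any $m$ of the index pairs $\{j,j+3m\}$, and let $T$ be their union. Set $x_i=0$ for $i\in T\cup\{0\}$. In each of the other $2m$ pairs, set $x_{j+3m}=1/4$. Solve the $2m$ equations $y_i=0$, $i\in T$, for the remaining $2m$ variables.

The coefficient matrix is a nonzero multiple of a Cauchy matrix, so it is nonsingular. The solution has all these variables equal to $1/4$. It gives $(x_i,y_i)=(1/4,1/4)$ outside $T\cup\{0\}$, and

$$0<y_0=1-\tau(m-\tfrac12)<1.$$

After a sufficiently small perturbation, the same construction still gives a point of the root relaxation, for each of the finitely many sets $T$. This point has $x_0=0$, and $x_i=y_i=0$ on $T$.

Consequently no node is fathomed that fixes at most $m$ of the indices $1,\dots,6m$ and does not impose $y_0=0$. Follow $x_0=0$ whenever index $0$ is selected, and follow both children otherwise. This reaches at least $2^m$ leaves. ∎

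For fixed $\eta$, clearing denominators in the unperturbed instance gives $\log U=O(n)$. The width rule therefore refutes it in $O(n^3)$ partitions. The perturbation statement shows that the difficulty for enumeration does not depend on degeneracy.

For general matrices the comparison can be reversed.

**Theorem 10.** For every $m\ge1$, some instance of (1) of order $2m+1$ has a refutation by enumeration with $m+1$ leaves, while every refutation using only partitions (3) at points of $S\cap\Omega$ has at least $2^m$ leaves.

*Proof.* Let all upper bounds be $2$, and define $S$ by

$$y_j=x_j-x_{m+j}-1,\quad y_{m+j}=0\quad(1\le j\le m),\qquad y_0=\sum_{j=1}^my_j-\frac14.$$

For $1\le j\le m$ the branch $x_j=0$ is infeasible. Fixing all these $y_j$ at zero makes $y_0$ negative. This gives the enumeration tree.

In a bilinear tree the indices $m+j$ are never selected. Call a node *good* if $0\in J_0$ and each of $J_1,\dots,J_m$ meets $[1,2]$. The root is good, and every partition of a good node has a good child. The first partition of an index $j\in\{1,\dots,m\}$ has two good children, because feasibility gives $1<\bar x_j\le2$.

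Suppose that a good node has an index $j\in\{1,\dots,m\}$ that has not been partitioned. Set $x_j=5/4$ and $x_{m+j}=x_0=0$. For every other $l\in\{1,\dots,m\}$, choose $x_l\in J_l\cap[1,2]$ and set $x_{m+l}=x_l-1$. Then $y_j=1/4$ and all other components of $y$ vanish. This point lies in $R$, so the node is not a leaf.

Every path of good nodes from the root to a leaf thus passes through at least $m$ nodes with two good children. There are therefore at least $2^m$ leaves. ∎

## 4. Concluding Remarks

The subproblems of the bilinear method and of enumeration are compared in [2] and found to be similar. Theorems 3, 9 and 10 show that their trees can nevertheless differ exponentially in either direction. For H-matrices the corner child alone suffices. Basu, Conforti, Di Summa and Jiang [6] prove separations of a similar kind between branching and cutting planes in integer programming.

The closest relatives of the width rule are methods that tighten bounds. Alefeld, Wang and Shen [1] enclose solutions of H-matrix problems by interval iteration, and the comparison of widths in Lemma 1 is familiar from that setting. Yu, Mitchell and Pang [15] repeatedly improve the triangles in (2) by linear programming during preprocessing. Caprara and Locatelli [9] study the limits of iterated domain reduction, and Bordeaux et al. [8] examine the slow convergence and hardness of integer bound propagation. Theorem 2 obtains a fixed reduction factor by measuring the area of a triangle, so weak dominance enters only through a logarithm. We know of no earlier polynomial bound on the bilinear tree for this class, nor of a matching threshold.

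We do not propose the width rule as a competitor to pivoting. Pang and Chandrasekaran [13] solve these H-matrix problems with a linear number of pivots. Chen and Xia [10] obtain a linear pivot bound under a maximum-norm condition on the Cayley transform of $M$. The problems in Theorem 8 are also easy, since the classical projection iteration [11] contracts Euclidean distances by the factor $\eta$. That theorem shows that triangle relaxations can fail to exploit even arbitrarily good spectral conditioning.

The threshold is a worst-case statement, and particular matrices outside the H-class may have small trees. Our hard matrices are nonsymmetric. We have not determined whether the threshold is the same for symmetric positive definite matrices, or what happens for positive definite matrices with $\rho$ exactly one.

## References

[1] Alefeld, G., Wang, Z., and Shen, Z., "Enclosing Solutions of Linear Complementarity Problems for H-Matrices," *Reliable Computing*, **10**, 423–435 (2004).

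[2] Al-Khayyal, F. A., "Jointly Constrained Bilinear Programming: The Linear Complementarity Problem," Report PDRC 86-13, Georgia Institute of Technology (1986).

[3] Al-Khayyal, F. A., "An Implicit Enumeration Procedure for the General Linear Complementarity Problem," *Mathematical Programming Study*, **31**, 1–20 (1987).

[4] Al-Khayyal, F. A., and Falk, J. E., "Jointly Constrained Biconvex Programming," *Mathematics of Operations Research*, **8**, 273–286 (1983).

[5] Alekhnovich, M., Hirsch, E. A., and Itsykson, D., "Exponential Lower Bounds for the Running Time of DPLL Algorithms on Satisfiable Formulas," *Journal of Automated Reasoning*, **35**, 51–72 (2005).

[6] Basu, A., Conforti, M., Di Summa, M., and Jiang, H., "Complexity of Branch-and-Bound and Cutting Planes in Mixed-Integer Optimization," arXiv:2003.05023 (2020).

[7] Berman, A., and Plemmons, R. J., *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

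[8] Bordeaux, L., Katsirelos, G., Narodytska, N., and Vardi, M. Y., "The Complexity of Integer Bound Propagation," *Journal of Artificial Intelligence Research*, **40**, 657–676 (2011).

[9] Caprara, A., and Locatelli, M., "Global Optimization Problems and Domain Reduction Strategies," *Mathematical Programming*, **125**, 123–137 (2010).

[10] Chen, C., and Xia, Y., "Linear Flip Complexity of the Gauss–Southwell Rule for Absolute Value Equations," arXiv:2609.12763 (2026).

[11] Cottle, R. W., Pang, J.-S., and Stone, R. E., *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[12] Kojima, M., Mizuno, S., and Yoshise, A., "A Polynomial-Time Algorithm for a Class of Linear Complementarity Problems," *Mathematical Programming*, **44**, 1–26 (1989).

[13] Pang, J.-S., and Chandrasekaran, R., "Linear Complementarity Problems Solvable by a Polynomially Bounded Pivoting Algorithm," *Mathematical Programming Study*, **25**, 13–27 (1985).

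[14] Pudlák, P., and Impagliazzo, R., "A Lower Bound for DLL Algorithms for k-SAT," *Proceedings of the Eleventh ACM–SIAM Symposium on Discrete Algorithms*, 128–136 (2000).

[15] Yu, B., Mitchell, J. E., and Pang, J.-S., "Solving Linear Programs with Complementarity Constraints Using Branch-and-Cut," arXiv:1802.02941 (2018).
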